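# NEARLY OPTIMAL COHERENT APPROXIMATION OF RISK FORMS FROM A FINITE BATCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batching replaces a coherent, law invariant risk form by another coherent form whose values and subgradients have unbiased estimates from $N$ observations. We determine, up to logarithmic factors, how accurate such a replacement can be in the worst case. Each form has a modulus $\omega$, computed from its values on indicator functions, and on losses in $[0,1]$ the mini-batch error is $O(\omega(N^{-1/2}))$. For every coherent, law invariant form and every $k\in[1,N]$, we construct a coherent replacement with error $O(\omega((\ln N)^C/\sqrt{Nk}))$, whose unbiased estimator has Lipschitz constant $e^k$. For $k=N$, the batch size needed for a given error bound drops to roughly its square root. The large constant is unavoidable: for $k\ge\ln N$, no estimator of this magnitude improves on the order $\omega(1/\sqrt{Nk})$ for all forms with modulus at most $2\omega$. As an application, we obtain dimension-free bounds, nearly optimal in the same sense, for minimizing the expected conditional risk of bounded convex Lipschitz losses from $N$ observations per context.

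**Key words.** risk measures, mini-batch risk forms, unbiased stochastic subgradients, shape preserving approximation, error bounds

**MSC codes.** 90C15, 91G70, 41A29, 62G05

## 1. Introduction.

Coherent measures of risk [2, 9] are nonlinear in the probability measure, so their sample estimates are biased. This obstructs stochastic subgradient methods and reinforcement learning. Dentcheva and Ruszczyński [7] proposed to change the objective. Their *mini-batch risk form* is the expected value of a base risk form [6] at the empirical measure of $N$ observations. It is coherent, it is finite on integrable losses, and one batch gives unbiased estimates of its value and of a subgradient. Such forms are now used in risk-averse reinforcement learning [22, 23].

The price is an approximation error, which is of order $N^{-1/2}$ for the Average Value at Risk. Bounds of this type are found in [3, 7, 14, 18]. It is natural to ask whether a different form, with all the properties just listed, can be closer to the base form.

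Several methods reduce bias. Multilevel estimators [18] imitate a large batch at a small average cost, but they occasionally need the whole large batch. Extrapolation [10] requires smoothness. Polynomial approximation is the standard remedy for nonsmooth functionals [17, 26] and for mixtures of distributions on a finite set [19, 24, 25]. For Bernoulli observations it improves the order $N^{-1/2}$ to $N^{-1}$. It produces signed combinations, however, and these need not preserve convexity or monotonicity. Without those two properties, a convex problem may become nonconvex and a dynamic programming operator may cease to be a contraction.

For a spectral risk measure, coherence can be retained by shape preserving approximation of a single concave function [15]. A general coherent form is a supremum of infinitely many spectral measures, and that argument does not apply. We know of no earlier coherent construction for this class that improves the order of the mini-batch error.

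Our main result, stated in section 2, gives such a construction for every coherent and law invariant form. On bounded losses, a batch of size $N$ attains the error bound of a mini-batch of size $Nk$, up to logarithms, if the estimator may have Lipschitz constant $e^k$. Here $k$ is any number in $[1,N]$. In contrast to [1, 7], we require coherence only of the expected value of the estimator, and not of the estimator itself.

The proof occupies three sections. In section 3, signed combinations of order statistics are used to locate all quantiles with high precision. In section 4, we perturb the Kusuoka representation at random, keeping it monotone and sublinear, so that it becomes extremely close to a polynomial in the probability measure. In section 5, we correct that polynomial so that it is exactly coherent. Section 6 treats stochastic subgradients and conditional risk minimization. Section 7 adapts standard arguments to show that the trade-off is optimal up to logarithms for $k\ge\ln N$, both for the Average Value at Risk and over classes of forms with comparable moduli.

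The results concern orders of magnitude. We do not optimize the powers of the logarithms, and we do not claim that the estimators are efficiently computable.

## 2. Definitions and the main result.

Let $\mathfrak D$ be an uncountable Polish space. A risk form assigns a number $\varrho[Z,P]$ to a bounded measurable function $Z$ and a probability measure $P$ on $\mathfrak D$. It is *coherent* if it is convex, monotone, positively homogeneous, and translation equivariant in $Z$. It is *law invariant* if it depends only on the distribution of $Z$ under $P$.

Every joint distribution of two random variables can be realized on a standard atomless probability space. We therefore work on one such space and write $\varrho(Z)$. We put

$$S_Z(z)=\mathbb P(Z>z),\qquad q_Z(u)=\inf\{z:S_Z(z)\le u\},$$

so that $q_Z(u)>z$ if and only if $u<S_Z(z)$. We write $\operatorname{osc}Z=\operatorname{ess\,sup}Z-\operatorname{ess\,inf}Z$, and $[z]_s$ for the projection of $z$ onto $[-s,s]$.

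For a continuous function $h$ on $[0,1]$ with $h(0)=0$, let

$$R_h(Z)=\int_0^\infty h(S_Z(z))\,dz+\int_{-\infty}^0\big(h(S_Z(z))-h(1)\big)\,dz. \tag{2.1}$$

If $h$ is concave and nondecreasing, then $R_h(Z)=\int_0^1q_Z(u)h'(u)\,du$, and $R_h$ is monotone and sublinear. By Kusuoka's theorem [9, 13, 16], every coherent and law invariant form can be written as

$$\varrho(Z)=\sup_{h\in\mathscr H}R_h(Z), \tag{2.2}$$

where $\mathscr H$ is a family of continuous, concave, nondecreasing functions with $h(0)=0$ and $h(1)=1$.

The *fundamental function* $g(t)=\sup_{h\in\mathscr H}h(t)$ is the risk of the indicator of an event of probability $t$. It is nondecreasing, $g(t)/t$ is nonincreasing, and $t\le g(t)\le1$. We define the *modulus* of $\varrho$ by

$$\omega(\delta)=\sup_{0<t\le1}g(t)\min\{1,\delta/\sqrt t\},\qquad\delta>0. \tag{2.3}$$

It is nondecreasing, $\min\{\delta,1\}\le\omega(\delta)\le1$, and $\omega(a\delta)\le a\,\omega(\delta)$ for $a\ge1$. For $\operatorname{AVaR}_\alpha$ we have $\omega(\delta)=\min\{1,\delta/\sqrt\alpha\}$. For the mean-semideviation of order $p$, $\omega(\delta)$ is of order $\delta^{\min\{1,2/p\}}$.

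We say that a functional $G$ has the *kernel* $\psi$ if $G(Z)=\mathbb E\,\psi(Z_1,\dots,Z_N)$, where the $Z_j$ are independent copies of $Z$. The kernel of the mini-batch form $\varrho^{(N)}$ is $\varrho$ evaluated at the empirical distribution.

**Lemma 2.1.** *For bounded $Z$, we have $|\varrho^{(N)}(Z)-\varrho(Z)|\le3\,\omega(N^{-1/2})\operatorname{osc}Z$.*

*Proof.* Let $\delta=N^{-1/2}$ and $h\in\mathscr H$. Then $h(\delta^2)\le\omega(\delta)$, and $h'(t)\le g(t)/t\le\omega(\delta)/(\delta\sqrt t)$ for $t\ge\delta^2$. Hence

$$|h(s)-h(t)|\le\omega(\delta)\big(1+2|\sqrt s-\sqrt t|/\delta\big).$$

The empirical survival function $S^{(N)}$ satisfies $\mathbb E\big|\sqrt{S^{(N)}(z)}-\sqrt{S_Z(z)}\big|\le\delta$, because the variance of $S^{(N)}(z)$ is at most $S_Z(z)/N$. It remains to integrate over the range of $Z$. □

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. For every coherent and law invariant risk form $\varrho$, every $N\ge3$, and every $k\in[1,N]$, there is a function $\psi:\mathbb R^N\to\mathbb R$ such that*

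(i) *$\psi$ is symmetric, semialgebraic, positively homogeneous, and Lipschitz continuous with constant $e^k$ in the maximum norm;*

(ii) *the law invariant form $\tilde\varrho(Z)=\mathbb E\,\psi(Z_1,\dots,Z_N)$ is finite and coherent on $\mathscr L_1$;*

(iii) *for every bounded $Z$,*

$$|\tilde\varrho(Z)-\varrho(Z)|\le C\,\omega\!\left(\frac{(\ln N)^C}{\sqrt{Nk}}\right)\operatorname{osc}Z. \tag{2.4}$$

The bound tends to zero exactly when $g(0+)=0$. In the remaining case no uniform approximation is possible, because a functional with a kernel is a polynomial in $t$ on indicators of probability $t$.

In sections 3–5 we fix an integer $m$, larger than a suitable absolute constant, and a number $\kappa\in[1,m]$. We put

$$n=m^2/\kappa\in[m,m^2],\qquad\Lambda=(\ln m)^4.$$

Up to logarithms, $n$ will be $N$ and $\kappa$ will be $k$. The letters $C$ and $c$ denote positive absolute constants, and $\tilde O(x)$ denotes a quantity bounded by $Cx(\ln m)^C$.

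A functional defined on random variables with values in a given interval is *admissible* if it has a Borel kernel with $\tilde O(n)$ arguments and absolute value at most $\exp\tilde O(\kappa)$. A product of $\tilde O(1)$ admissible functionals is admissible, because the factors can use disjoint samples. So is a sum of $\exp\tilde O(1)$ of them.

## 3. Signed combinations of order statistics.

We use two known facts about a polynomial $p$ of degree at most $D$. The first is Markov's inequality [8]: on an interval of length $l$, $\max|p'|\le2D^2\max|p|/l$. It implies that $\int_0^1p\ge\max_{[0,1]}p/(4D^2)$ when $p\ge0$ on $[0,1]$.

The second is [25, Lemma 4.4]. In the Bernstein basis of degree $b>D$, the coefficients of the shifted Chebyshev polynomial of degree $D$ are bounded by $(b+1)e^{D^2/b}$. Expanding $p$ in Chebyshev polynomials gives

$$p(u)=\sum_{j=0}^bc_j\binom bju^j(1-u)^{b-j},\qquad|c_j|\le2(b+1)^2e^{D^2/b}\max_{[0,1]}|p|. \tag{3.1}$$

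If $D=\tilde O(m)$, the choice $b=D+\lceil n\rceil$ gives $b=\tilde O(n)$ and $D^2/b=\tilde O(\kappa)$.

The next lemma is a simple instance of fast decreasing polynomials [12].

**Lemma 3.1.** *For $d\ge2$ and $t\in[0,1]$, there is a polynomial $p_{d,t}$ of degree $O(d\ln d)$ such that $p_{d,t}(t)\ge1$ and $0\le p_{d,t}(u)\le6e^{-d|\sqrt u-\sqrt t|}$ on $[0,1]$.*

*Proof.* Let $l_j$ be the smallest odd integer not less than $6d/j$, and let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. The even polynomial

$$\phi(x)=\prod_{1\le j\le2d}\left(\frac{2\,\mathsf T_{l_j}(x/2)}{l_jx}\right)^2$$

has degree $O(d\ln d)$, and $\phi(0)=1$. On $[-2,2]$ all factors are at most $1$, and those with $j\le d|x|$ are at most $1/9$. Thus $\phi(x)\le e^{1-d|x|}$. Take $p_{d,t}(u)=\phi(\sqrt u-\sqrt t)+\phi(\sqrt u+\sqrt t)$. □

A random vector has *type* $(a,M)$ if its law is a linear combination of laws of vectors of order statistics from $a$ independent uniform variables on $[0,1]$, with coefficients of absolute sum at most $M$. The ranks of a subsample are independent of the order statistics of the whole sample. Therefore $a$ may always be increased, and concatenating independent vectors of types $(a,M)$ and $(a',M')$ gives type $(a+a',MM')$.

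**Lemma 3.2.** *Let $U'$ and $U''$ be independent, possibly empty, vectors of types $(a',M')$ and $(a'',M'')$. Suppose that $t\in(0,1)$, that $a_0=a'-a''t/(1-t)\ge0$, and that $d\ge\max\{2,4a_0/\sqrt t\}$. Let $V$ be independent of both vectors, with density proportional to $v^{a'}(1-v)^{a''}p_{d,t}(v)$ on $[0,1]$. Let $b>D=\deg p_{d,t}$ and $a=a'+a''+b+1$. Then*

$$\mathbb P\big(|\sqrt V-\sqrt t|>2\Lambda/d\big)\le24a^2e^{-\Lambda},$$

*and $(VU',\,V,\,V+(1-V)U'')$ has type $(a,\;48a^4t^{-a_0}e^{D^2/b}M'M'')$.*

*Proof.* Put $w(v)=(v/t)^{a'}((1-v)/(1-t))^{a''}$. The function $v^{a'-a_0}(1-v)^{a''}$ is maximal at $t$, so

$$w(v)\le(v/t)^{a_0}\le\min\big\{t^{-a_0},\,e^{d|\sqrt v-\sqrt t|/2}\big\}.$$

Markov's inequality gives $\int wp_{d,t}\ge1/(4a^2)$, and the probability bound follows.

Expand $p_{d,t}$ by (3.1). The density of $V$ becomes a combination of the densities of the order statistics of ranks $a'+j+1$, $0\le j\le b$, in a sample of size $a$. The absolute sum of the coefficients is at most $4a^2t^{-a_0}\max_j|c_j|$. Given such an order statistic, the points below and above it form, after rescaling, independent uniform samples of sizes at least $a'$ and $a''$. We represent the laws of $U'$ and $U''$ by these two samples. □

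**Proposition 3.3.** *There are a random vector $(u_j)$ of type $(\tilde O(n),\exp\tilde O(\kappa))$ and numbers $\bar u_j\in(0,1]$ with the following property. Put $\hat S(z)=\max\{\bar u_j:q_Z(u_j)>z\}$, where $\max\emptyset=0$. Outside an event of probability $\exp(-(\ln m)^3)$,*

$$\Big|\sqrt{\hat S(z)}-\sqrt{S_Z(z)}\Big|\le12/m\qquad\text{for all }Z\text{ and }z. \tag{3.2}$$

*Moreover, $Z\mapsto\mathbb E\,\phi((q_Z(u_j))_j)$ is admissible for every Borel function $\phi$ bounded by $\exp\tilde O(1)$.*

*Proof.* We call $\bar u_j$ the target of $u_j$. We shall exclude $m^{O(1)}$ events, each of probability at most $m^{O(1)}e^{-\Lambda}$.

*Step 1: A uniform grid.* Fix $\mu\in[1,m]$. Choose $J$ with $2^J\le\min\{\mu,\kappa\}<2^{J+1}$, and put $\gamma=2^J/\mu\le1$. At level $0$, take the order statistics of $b_0=\lceil\Lambda/\gamma^2\rceil$ uniform variables, with targets $i/b_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality [20], all errors are at most $\gamma$, except with probability $2e^{-2\Lambda}$.

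At level $j=1,\dots,J$, apply Lemma 3.2 to two independent copies of level $j-1$, with

$$t=1/2,\qquad d=4\Lambda J2^j/\gamma,\qquad b=D+\lceil2^j/\gamma^2\rceil.$$

The new targets are obtained by replacing $V$ with $1/2$ and the old points with their targets. Outside the exceptional events, $|V-1/2|\le2^{-j}\gamma/J$. The largest error $\epsilon_j$ therefore satisfies $\epsilon_j\le\epsilon_{j-1}/2+2^{-j}\gamma/J$, and so $\epsilon_J\le2/\mu$. The final targets include $1$ and divide $[0,1]$ into intervals of length at most $1/\mu$.

At level $j$ we have $a_0=0$, $b=\tilde O(2^j/\gamma^2)$, and $D^2/b=\tilde O(2^j)$. This level occurs $2^{J-j}$ times. The final vector thus has type $(\tilde O(\mu^2/2^J),\exp\tilde O(\kappa))$.

*Step 2: The upper tail.* For each $t=4^{-i}$, $i\ge0$, with $m\sqrt t\ge1$, take an independent vector $U'$ from Step 1 with $\mu=m\sqrt t$. Its sample size is $\tilde O(nt+\min\{\mu,\kappa\})$. For $t=1$ we use it unchanged.

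For $t<1$ we apply Lemma 3.2 with $U''$ empty. By increasing $a'$, we can arrange that $a''=\tilde O(n)$ and $0\le a_0=\tilde O(\min\{\mu,\kappa\})$. Take $d=\max\{2\Lambda m,4a_0/\sqrt t\}=\tilde O(m)$ and $b=D+\lceil n\rceil$. Then $VU'$ has type $(\tilde O(n),\exp\tilde O(\kappa))$. We multiply the old targets by $t$. Since $|\sqrt V-\sqrt t|\le1/m\le\sqrt t$, the errors are at most $|V-t|+2t/\mu\le5\sqrt t/m$.

For each $t$, keep the points with targets in $[t/4,t]$, and concatenate the resulting vectors. Then $|\sqrt{u_j}-\sqrt{\bar u_j}|\le10/m$, and the numbers $\sqrt{\bar u_j}$ divide $[0,1]$ into intervals of length at most $2/m$. Since $q_Z(u_j)>z$ means $u_j<S_Z(z)$, we obtain (3.2). The last assertion holds because $q_Z$ maps a uniform sample monotonically to a sample from the law of $Z$. □

Evaluating $\varrho$ at $\hat S$ would already give a small bias, but nothing in this construction gives convexity in $Z$. We shall use $\hat S$ only as the center of a Taylor expansion.

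## 4. Smoothing of the Kusuoka representation.

The correction in section 5 enlarges errors substantially. We therefore need a sublinear functional near $\varrho$ whose distance from an admissible functional is an arbitrarily high power of $1/m$. Put $\tau=1/(2m^2)$.

**Proposition 4.1.** *Fix $A\ge1$, on which the constants may depend. There are a monotone, sublinear, law invariant functional $F$ on $\mathscr L_1$, a number $B\in[0,m^3]$, and an admissible functional $G_0$ on $\{|Z|\le4\}$ such that*

(i) *$|F(Z)-\varrho(Z)|\le C\,\omega(\ln m/m)\,\|Z\|_\infty$ for bounded $Z$;*

(ii) *$F$ is $B$-Lipschitz on $\mathscr L_1$, and $F(Z)=F([Z]_s)+B\,\mathbb E(Z-s)_+$ whenever $s\ge0$ and $\mathbb P(|Z|>s)\le\tau$;*

(iii) *$|F(Z)-G_0(Z)|\le m^{-A}$ for $|Z|\le4$.*

The proof fills this section. Let $r=\lceil A'\log_2m\rceil$, where $A'\ge2$ is chosen at the end, and put $\eta=2^{-r}$ and $\varepsilon=\omega(r/m)$. The exponents in the bounds $m^{O(1)}$ below do not depend on $A'$.

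### 4.1. Discretization.

For $1\le j<m$, let $\mathcal W_j=\{s:|m\sqrt s-j|\le1/20\}$. Let $T_j$ have density proportional to $p_{20m\Lambda,(j/m)^2}$ on $\mathcal W_j$ and zero elsewhere. Put

$$t_j=\mathbb E\,T_j,\qquad t_0=0,\qquad t_m=1,\qquad\chi_j(s)=\mathbb E(s\wedge T_j).$$

Removing the restriction to $\mathcal W_j$ turns $\chi_j$ into a polynomial $\tilde\chi_j:[0,1]\to[0,1]$ of degree $\tilde O(m)$, with

$$|\tilde\chi_j-\chi_j|\le m^{O(1)}e^{-\Lambda}. \tag{4.1}$$

We call $[t_{j-1},t_j]$ the $j$th *cell*. Its length is of order $j/m^2$.

For $f(s)=\sum_{j=1}^{m-1}c_j(s\wedge t_j)$, define $f^\circ=\sum_jc_j\chi_j$. If all $c_j\ge0$, then $f^\circ$ is concave and nondecreasing. Outside the sets $\mathcal W_j$ we have $f^\circ=f$. On $\mathcal W_j$ we have $f^\circ(s)=\mathbb Ef(s+t_j-T_j)$, and the argument stays within $0.31j/m^2$ of $(j/m)^2$. Consequently, if $j$ is an integer nearest to $m\sqrt s$, then:

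(a) $f^\circ(s)$ is a convex combination of the values of $f$ at $t_j$ and the neighboring nodes, with weight at least $c$ on $f(t_j)$.

(b) If $|\sqrt{s'}-\sqrt s|\le\gamma/m$ and $\gamma\le1/4$, then $f^\circ(s')-f^\circ(s)$ is a linear combination of the increments of $f$ over the cells adjacent to $t_j$. The coefficients are $O(\gamma)$ and do not depend on $f$.

Let $h\in\mathscr H$. By (2.3), $h(t_i)\le g(t_i)\le2\varepsilon i/r$ for $i\ge r$. By concavity, $h$ increases by at most $C\varepsilon$ on $[0,t_r]$ and on every cell. The same holds on $[t_{m-2r},1]$, because $h(t)\ge t$ and $\varepsilon\ge r/m$.

Interpolate $h$ linearly at $0,t_r,t_{r+1},\dots,t_{m-2r}$, and continue by a constant. The result is within $C\varepsilon$ of $h$ and has the form $\sum_{i=r}^{m-2r}\lambda_i(s\wedge t_i)$, with $\lambda_i=\lambda_i(h)\ge0$. We have $\sum_{j\ge i}\lambda_j\le h(t_i)/t_i\le C\varepsilon m^2/(ri)$. Summing over $i$ and using $r\ge\ln m$, we obtain

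$$\sum_i\lambda_i\le B_0:=\frac{g(t_r)}{t_r},\qquad B_0t_r\le2\varepsilon,\qquad\sum_i\lambda_i\frac i{m^2}\le C\varepsilon. \tag{4.2}$$

### 4.2. Perturbations that preserve concavity.

For $i\ge r$, let $v_i(s)=s\wedge t_i-s\wedge t_r$. Let $v_*$ be the continuous function that vanishes on $[0,t_r]$, has slope $\min\{1,2^{m-r-j}\}$ on the $j$th cell for $r<j<m$, and is constant on the last cell. It is a convex combination of $v_{m-r},\dots,v_{m-1}$.

Partition $\{r,\dots,m-2r\}$ into $O(\ln m)$ intervals $I$, on each of which $i$ and $m-i$ vary by a factor of at most $2$. With $i_I=\max I$, put

$$w_I=i_I/m^2,\qquad\beta_I=v_*(1)-v_*(t_{i_I}),\qquad\vartheta_I=w_I/\beta_I.$$

The number $\beta_I$ is of order $(m-i_I)/m$ and is at least $1/m$. In particular, $\vartheta_I\le1$.

Let $\sigma$ be linear on cells, with $\sigma(t_0)=\sigma(t_1)=0$ and $\sigma(t_j)=\min\{1,2^{j-r}\}$ for $j\ge2$. Define

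$$\sigma_I=\sigma-(v_*-v_{i_I})/\beta_I,\qquad\bar v_i=(1-\vartheta_I)v_i+\vartheta_Iv_*\quad(i\in I).$$

The function $\sigma_I$ will determine the scale of the noise. It takes values in $[0,1]$, equals $1$ on $[t_r,t_{i_I}]$, and vanishes on the first and last cells. For $\xi=(\xi_i)$ with $0\le\xi_i\le1$, put

$$f_{h,\xi}=f_0+\sum_I\sum_{i\in I}\lambda_i(h)\big(\bar v_i+r^{-3}w_I\xi_i\sigma_I\big), \tag{4.3}$$

where

$$f_0(s)=B_0(s\wedge t_r)+C_0\varepsilon r^{-3}m^2\sum_{j=1}^r(s\wedge t_j).$$

**Lemma 4.2.** *For a suitable constant $C_0$, the function $f_{h,\xi}^\circ$ is concave, nondecreasing, and within $C\varepsilon$ of $h$. It is constant on $[1-\tau,1]$ and equals $Bs$ on $[0,\tau]$, where $B=f_0'(0)\le m^3$.*

*Proof.* The expression in parentheses in (4.3) equals

$$(1-\vartheta_I)v_i+\vartheta_I(1-r^{-3}\xi_i)v_*+\vartheta_Ir^{-3}\xi_iv_{i_I}+r^{-3}w_I\xi_i\sigma.$$

The first three terms form a convex combination of the functions $v_j$. Their total contribution to the coefficient of $s\wedge t_r$ is at least $-B_0$, and their other coefficients are nonnegative. By (4.2), the total multiple of $\sigma$ is at most $C\varepsilon r^{-3}$. The coefficients of $\sigma$ are $O(m^2)$ and vanish for $j>r$. Hence all coefficients of $f_{h,\xi}$ are nonnegative if $C_0$ is large.

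We have $0\le f_0\le C\varepsilon$ and $0\le\bar v_i-v_i\le\vartheta_I(1-t_i)\le Cw_I$. Thus (4.2) gives $|f_{h,\xi}-h|\le C\varepsilon$. By (a), a bound of the same order holds for $f^\circ_{h,\xi}$. Finally, $\bar v_i$ and $\sigma_I$ vanish on the first cell, and $[0,\tau]$ and $[1-\tau,1]$ do not meet the sets $\mathcal W_j$. □

We now choose $\xi$ at random. The idea of adding noise to Haar coefficients is borrowed from differential privacy [27]. Let $H_l$ be the Haar vectors of length $2^{\lceil\log_2m\rceil}$, with entries $0,\pm1$, including the constant vector. Each index lies in the support of at most $r$ of them. The indicator of an interval has Haar coefficients of absolute sum at most $2r$.

With independent standard normal variables $X_I$ and $X_{Il}$, put

$$\xi_i=\frac{e^{X_I/r}}{6r^2}\Big(r^2+\sum_lX_{Il}H_l(i)\Big),\qquad i\in I.$$

Let $\mathcal E$ be the event that all these normal variables lie in $[-r,r]$. Then $\mathbb P(\mathcal E^c)\le\eta$, and $0\le\xi_i\le1$ on $\mathcal E$. Define

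$$F(Z)=\mathbb E\Big[\sup_{h\in\mathscr H}R_{f_{h,\xi}^\circ}(Z)\;\Big|\;\mathcal E\Big].$$

By Lemma 4.2, (2.1), and (2.2), this functional is monotone and sublinear and satisfies assertions (i) and (ii) of Proposition 4.1.

### 4.3. Local polynomial approximation.

For measurable $S:[-4,4]\to[0,1]$, define $y(S)\in[0,8]^{m-1}$ by $y_j(S)=\int_{-4}^4\chi_j(S(z))\,dz$. If $|Z|\le4$ and $f=\sum_jc_j(s\wedge t_j)$, then

$$R_{f^\circ}(Z)=\sum_jc_j\big(y_j(S_Z)-4t_j\big). \tag{4.4}$$

Let $\mu_i(y)$ be the affine function of $y$ given by (4.4) for $f=\bar v_i$. Let $s_I(y)$ be the one for $f=\sigma_I$, increased by $\eta$. Their coefficients are bounded by $m^{O(1)}$, and

$$s_I(y(S))=\eta+\int_{-4}^4\sigma_I^\circ(S(z))\,dz\ge\eta.$$

Put $\Phi(x)=\big[\sup_h\sum_i\lambda_i(h)x_i\big]_{m^3}$ and

$$\Theta(y)=\mathbb E\,\Phi\Big(\big(\mu_i(y)+r^{-3}w_Is_I(y)\xi_i\big)_{I,\,i\in I}\Big). \tag{4.5}$$

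The function $\Theta$ is $m^{O(1)}$-Lipschitz. When $y=y(S_Z)$, the truncation at $m^3$ is inactive on $\mathcal E$. Therefore

$$|F(Z)-R_{f_0^\circ}(Z)-\Theta(y(S_Z))|\le m^{O(1)}\eta. \tag{4.6}$$

Fix a measurable function $\hat S:[-4,4]\to[0,1]$, and write $\hat y=y(\hat S)$ and $\hat s_I=s_I(\hat y)$. Define linear forms $\alpha_I$ and $\alpha_{Il}$ by

$$s_I(\hat y+x)=\hat s_I(1+\alpha_I(x)),\qquad\big(\mu_i(\hat y+x)-\mu_i(\hat y)\big)\mathbb 1_{\{i\in I\}}=\frac{w_I\hat s_I}{6r^5}\sum_l\alpha_{Il}(x)H_l(i).$$

They determine the seminorm

$$\|x\|_{\hat y}=\sum_I\Big(r|\alpha_I(x)|+\sum_l|\alpha_{Il}(x)|\Big)\le m^{O(1)}\eta^{-1}\|x\|_\infty. \tag{4.7}$$

**Lemma 4.3.** *If $|\sqrt S-\sqrt{\hat S}|\le\gamma/m$ on $[-4,4]$ and $\gamma\le1/4$, then $\|y(S)-\hat y\|_{\hat y}\le Cr^7\gamma$.*

*Proof.* Let $\Delta_jf$ be the increment of $f$ over the $j$th cell, and let $t$ be either endpoint of that cell. We claim that

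$$|\Delta_j\sigma_I|\le C(\sigma_I(t)+\eta),\qquad|\Delta_j\bar v_i|\le Cw_I(\sigma_I(t)+\eta)\quad(i\in I). \tag{4.8}$$

For $j\le r$, the first inequality follows from the definition of $\sigma$, and $\Delta_j\bar v_i=0$. For $r<j\le i_I$, we have $\sigma_I=1$ on the cell, whose length is at most $Cw_I$.

For $j>i_I$ we have $\Delta_j\bar v_i=\vartheta_I\Delta_jv_*=w_I|\Delta_j\sigma_I|$, so only the first inequality needs proof. If $j\le m-2$, then $\Delta_jv_*\le C\Delta_{j+1}v_*\le C\beta_I\sigma_I(t)$. If $j\ge m-1$, then $\Delta_jv_*\le C\eta/m\le C\beta_I\eta$. This proves (4.8).

The vector $(\Delta_j\bar v_i)_{i\in I}$ is constant on each of at most two subintervals of $I$. Its extension by zero thus has Haar coefficients of absolute sum at most $Crw_I(\sigma_I(t)+\eta)$.

Now apply (b) with $s=\hat S(z)$ and $s'=S(z)$. By (a), the value of $\sigma_I$ at the corresponding node is at most $C\sigma_I^\circ(\hat S(z))$. Integration over $z$ gives $|\alpha_I|\le C\gamma$ and $\sum_l|\alpha_{Il}|\le Cr^6\gamma$ at $x=y(S)-\hat y$. There are $O(r)$ intervals $I$. □

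**Lemma 4.4.** *There is a polynomial $\Pi_{\hat y}$ of degree at most $r$ such that*

$$|\Theta(\hat y+x)-\Pi_{\hat y}(x)|\le Cm^3\eta\qquad\text{whenever }\|x\|_{\hat y}\le1/2.$$

*Its coefficients are Borel functions of $\hat y$, bounded by $\exp(C(\ln m)^2)$.*

*Proof.* Replacing $\hat y$ by $\hat y+x$ in (4.5) has the same effect as the substitutions

$$X_I'=X_I+r\ln(1+\alpha_I(x)),\qquad X_{Il}'=X_{Il}+\alpha_{Il}(x)e^{-X_I'/r}.$$

The density of $X'$ with respect to the standard normal law is

$$L_x(X)=\exp\big(u\cdot X-\tfrac12u\cdot u\big),\qquad u_I=r\ln(1+\alpha_I(x)),\quad u_{Il}=\alpha_{Il}(x)e^{-X_I/r}.$$

Hence $\Theta(\hat y+x)=\mathbb E[\hat\Phi L_x]$, where $\hat\Phi$ is the integrand of (4.5) at $\hat y$. Let $\Theta_0(x)$ be this expectation restricted to the event $\{\max_I|X_I|\le r\}$. For real $x$ with $\|x\|_{\hat y}<1$ we have $|u_I|\le2$, so the restriction changes the value by at most $m^3\eta$.

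The function $\Theta_0$ is holomorphic on $\{x\in\mathbb C^{m-1}:\|x\|_{\hat y}<1\}$. For such $x$, we have $\|u\|_1\le3$ on the restricting event. For a complex number $a$ and a standard normal variable $X$,

$$\mathbb E\,|e^{aX-a^2/2}|=e^{(\operatorname{Im}a)^2/2}.$$

Integrating first over the $X_{Il}$ and then over the $X_I$, we get $|\Theta_0|\le Cm^3$.

Let $\Pi_{\hat y}$ be the Taylor polynomial of $\Theta_0$ of degree $r$ at zero. Cauchy's estimate for $\zeta\mapsto\Theta_0(\zeta x)$ on $|\zeta|<2$ bounds the remainder by $Cm^32^{-r}$. By (4.7), the domain contains a polydisc of radius $\eta m^{-O(1)}$. Cauchy's estimate on that polydisc bounds the coefficients. □

*Proof of Proposition* 4.1(iii). Put $\tilde y_j(Z)=\int_{-4}^4\tilde\chi_j(S_Z(z))\,dz$. These functionals are admissible. Indeed, if $c_0,\dots,c_b$ are the coefficients of $\tilde\chi_j$ in (3.1), then $\int_{-4}^4c_{\#\{i\le b\,:\,z_i>z\}}\,dz$ is a kernel.

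Choose $\gamma=cr^{-7}$ so that the bound in Lemma 4.3 is at most $1/4$. Let $\hat S$ be the random function of Proposition 3.3, applied with $\lceil12m/\gamma\rceil=\tilde O(m)$ in place of $m$ and with the same $\kappa$. Consider

$$Z\longmapsto\mathbb E\,\Pi_{\hat y}\big(\tilde y(Z)-\hat y\big). \tag{4.9}$$

This is a sum of at most $m^r$ monomials in $\tilde y(Z)$, each of degree at most $r$. Their coefficients are admissible by Proposition 3.3. Thus (4.9) is admissible.

Outside the exceptional event of that proposition, Lemma 4.3, (4.1), and (4.7) give $\|\tilde y(Z)-\hat y\|_{\hat y}\le1/2$. By Lemma 4.4 and the Lipschitz continuity of $\Theta$, the integrand in (4.9) is then within $m^{O(1)}\eta$ of $\Theta(y(S_Z))$. The exceptional event contributes at most $\exp(C(\ln m)^2-(\ln m)^3)\le\eta$.

Let $G_0$ be the sum of (4.9) and the affine function (4.4) for $f_0$, evaluated at $\tilde y(Z)$. By (4.6), $|F-G_0|\le m^{O(1)}\eta$. This is at most $m^{-A}$ when $A'$ is large enough. □

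## 5. Restoring coherence.

We first show that a polynomial functional that is very close to a convex one can be made convex by a small correction. Put $\nu=m^{-13}$.

**Lemma 5.1.** *Let $F$, $B$, and $G_0$ be as in Proposition 4.1, with $A$ a sufficiently large absolute constant. Then there is a convex functional $G$ on $\{|Z|\le2\}$ such that $|G-F|\le\nu$ and*

$$0\le G(W)-G(Z)\le(B+\nu)\,\mathbb E(W-Z)\qquad\text{for }-2\le Z\le W\le2. \tag{5.1}$$

*It has a polynomial kernel with $d=\tilde O(n)$ arguments, whose absolute value and Lipschitz constant on $[-2,2]^d$ are at most $\exp\tilde O(\kappa)$.*

*Proof.* In this proof $\eta=m^{-A}$. We may assume that the kernel of $G_0$ is symmetric and has $d$ arguments, with $2\le d\le m^3$. Let $\theta=m^{-17}$, and let $X$ be an independent variable with a fixed smooth density supported in $[-1,1]$. For $|Z|\le3$, put

$$F_1(Z)=F(Z+\theta X),\qquad G_1(Z)=G_0(Z+\theta X).$$

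Then $F_1$ is convex, monotone, and $B$-Lipschitz. Moreover, $|F_1-F|\le B\theta$ and $|G_1-F_1|\le\eta$. The kernel $\phi_1$ of $G_1$ is smooth, and it and its gradient are bounded by $\exp\tilde O(\kappa)$.

Let $|Z|\le2$, let $P$ be the law of $Z$, and let $V$ be bounded. The first two derivatives of $t\mapsto G_1(Z+tV)$ at zero are

$$\mathbb E[a_P(Z)V]\qquad\text{and}\qquad Q_Z(V)=\mathbb E[a_P'(Z)V^2]+\mathbb E[b_P(Z,Z')VV'].$$

Here $(Z',V')$ is an independent copy of $(Z,V)$, and

$$a_P(z)=d\,\mathbb E\,\partial_1\phi_1(z,Z_2,\dots,Z_d),\qquad b_P(z,z')=d(d-1)\,\mathbb E\,\partial_1\partial_2\phi_1(z,z',Z_3,\dots,Z_d).$$

*Step 1: Bounds that do not involve the size of the kernel.* As a function of the law, $G_0$ is a polynomial of degree $d$ bounded by $4B+1$. Apply Markov's inequality on the segments from a law $P$ to laws $P_1$ and $P_2$. It bounds the derivative at $P$ in the direction $P_1-P_2$ by $4d^2(4B+1)$. This derivative is again a polynomial in $P$, so the argument can be repeated. The $j$th derivative is therefore bounded by $(4d^2)^j(4B+1)$ in directions of mass zero and total variation at most $2$.

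For $1\le j\le3$, the $j$th derivative in $z$ of the law of $z+\theta X$ has mass zero and total variation at most $C\theta^{-j}$. By the chain rule, there is a number $K=m^{O(1)}\ge1$, with an exponent independent of $A$, such that:

- $|a_P|$, $|a_P'|$, and $|b_P|$ are at most $K$;
- $a_P(z)$ and $a_P'(z)$ change by at most $Ku$ when $P$ is replaced by $(1-u)P+u\delta_z$;
- if $|V|\le1$, the second and third derivatives of $t\mapsto G_1(Z+tV)$ are bounded by $K$ on $[-1,1]$.

*Step 2: Approximate convexity.* Compare the first and second differences of $G_1$ and $F_1$ with step $\eta^{1/3}$. This gives

$$Q_Z(V)\ge-5K\eta^{1/3}\|V\|_\infty^2, \tag{5.2}$$

and, for $0\le V\le1$,

$$-5K\eta^{1/3}\le\mathbb E[a_P(Z)V]\le B\,\mathbb EV+5K\eta^{1/3}.$$

Apply these inequalities to a variable with law $(1-u)P+u\delta_z$, where $u=\eta^{1/6}$ and $|z|\le2$. Let $V$ be the indicator of an event of probability $u$ on which that variable equals $z$. Dividing by $u$ and using Step 1, we obtain

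$$a_P'(z)\ge-7K\eta^{1/6},\qquad-7K\eta^{1/6}\le a_P(z)\le B+7K\eta^{1/6}. \tag{5.3}$$

Now let $\|V\|_2=1$ and $V_1=V\mathbb 1_{\{|V|\le\eta^{-1/9}\}}$. Then $\|V-V_1\|_1\le\eta^{1/9}$, and (5.2) and (5.3) give

$$Q_Z(V)\ge Q_Z(V_1)-7K\eta^{1/6}-3K\eta^{1/9}\ge-15K\eta^{1/9}.$$

*Step 3: Correction.* Approximate $\phi_1$ in $C^2([-2,2]^d)$ by a symmetric polynomial. Do this so closely that $G_1$, $a_P$, and $Q_Z(V)/\|V\|_2^2$ change by at most $K\eta^{1/9}$. Then add the functional $8K\eta^{1/9}\,\mathbb E(Z^2+5Z)$.

The resulting functional $G$ has nonnegative second derivatives along segments, and its gradient takes values in $[0,B+CK\eta^{1/9}]$. Also, $|G-F|\le B\theta+CK\eta^{1/9}$. The assertions follow for large $A$. □

From now on $A$ is fixed. To remove the restriction on the range, we rescale by a random extreme quantile. Property (ii) of Proposition 4.1 makes the result almost independent of the scale chosen.

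**Lemma 5.2.** *There is a monotone, sublinear functional $\Gamma$ on $\mathscr L_\infty$ with $|\Gamma(Y)-F(Y)|\le Cm^{-1}\|Y\|_\infty$. It has a semialgebraic, positively homogeneous kernel with $\tilde O(n)$ arguments and Lipschitz constant $\exp\tilde O(\kappa)$.*

*Proof. Step 1: The perspective function.* By (5.1),

$$\bar G(Y):=G([Y]_2)+(B+\nu)\mathbb E(Y-2)_+=\min_{|W|\le2}\big\{G(W)+(B+\nu)\mathbb E(Y-W)_+\big\}.$$

Thus $\bar G$ is convex. Define

$$H(Y,s)=s\,\bar G(Y/s)+5\nu s\quad(s>0),\qquad H(Y,0)=(B+\nu)\mathbb EY_+.$$

The function $H$ is continuous, jointly convex, and positively homogeneous. Since $|H(Y,s)-H(Y,0)|\le m^4s$, convexity shows that $H(Y,s)+m^4s$ is nondecreasing in $s$.

Put $s_Y=q_{|Y|}(\tau)$. For $s\ge s_Y/2$, Proposition 4.1(ii) and Lemma 5.1 give

$$\big|H(Y,s)-5\nu s-F(Y)-\nu\,\mathbb E(Y-2s)_+\big|\le\nu s. \tag{5.4}$$

It follows that $H(Y,s)\ge H(Y,s/2)$ for $s\ge s_Y$. By convexity, $H(Y,\cdot)$ is nondecreasing on $[s_Y,\infty)$.

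Let $\pi(u)$ be the probability density on $[0,1]$ proportional to $\int_u^1p_{2m\Lambda,0}(v)\,dv$. By Markov's inequality, the normalizing integral is at least $m^{-O(1)}$. Hence $\pi$ is a nonincreasing polynomial of degree $\tilde O(m)$, bounded by $m^{O(1)}$, with $\pi(1)=0$ and $|\pi'|\le\nu$ on $[\tau,1]$. Define

$$\Gamma_0(Y)=\int_0^1H\big(Y,q_{|Y|}(u)\big)\pi(u)\,du+m^4\nu\int_0^1q_{|Y|}(u)(1-u)\,du.$$

Using (5.4) on $[0,\tau]$ and $\pi\le\nu$ on $[\tau,1]$, we get

$$|\Gamma_0(Y)-F(Y)|\le Cm^4\nu\|Y\|_\infty. \tag{5.5}$$

*Step 2: The kernel.* If $\phi$ is the kernel of $G$, then $H(\cdot,s)$ has the kernel

$$s\,\phi\big([y_1/s]_2,\dots,[y_d/s]_2\big)+(B+\nu)(y_1-2s)_++5\nu s.$$

Extended by continuity to $s=0$, it is semialgebraic, positively homogeneous, and $\exp\tilde O(\kappa)$-Lipschitz in $(y,s)$. Expand $\pi$ by (3.1). The first integral in $\Gamma_0$ becomes a linear combination of expectations in which $s$ is an order statistic of $b+1$ further copies of $|Y|$. The second integral equals $\frac12\mathbb E\max(|Y_1|,|Y_2|)$. Thus $\Gamma_0$ has a kernel of the required kind.

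*Step 3: Convexity.* Suppose that $K(Y,s)$ is jointly convex, and continuous and nondecreasing in $s$. Let $w\ge0$ be bounded and nonincreasing. Then

$$Y\longmapsto\int_0^1K\big(Y,q_{|Y|}(u)\big)w(u)\,du \tag{5.6}$$

is convex. Indeed, it is the monotone convex functional $W\mapsto\int q_Ww$ applied to the random variable $K(Y,|Y(\cdot)|)$, which is pointwise convex in $Y$.

Put $\pi_2(u)=\pi(\max\{u,\tau\})$ and $\pi_1=\pi-\pi_2$. Then $\Gamma_0$ is the sum of three functionals of the form (5.6), with the pairs $(K,w)$ equal to

$$\Big(\inf_{s'\ge s}H(Y,s'),\ \pi_1\Big),\qquad\big(H(Y,s)+m^4s,\ \pi_2\big),\qquad\big(m^4s,\ \nu(1-u)-\pi_2(u)\big).$$

For the first pair, $\pi_1$ is supported in $[0,\tau]$. There $q_{|Y|}(u)\ge s_Y$, and so the infimum equals $H$. In the third pair, the weight is nonincreasing and vanishes at $1$. Hence $\Gamma_0$ is convex, and therefore sublinear.

*Step 4: Monotonicity.* For an event $E$ of probability $t$, the value $\Gamma_0(-\mathbb 1_E)$ is a polynomial $p(t)$ of degree at most $m^3$, with $p(0)=0$. We have $F(-\mathbb 1_E)\le0$, with equality for $t\le\tau$ by Proposition 4.1(ii). Thus (5.5) gives $p\le Cm^4\nu$ on $[0,1]$ and $|p|\le Cm^4\nu$ on $[0,\tau]$. Together with Markov's inequality on $[0,\tau]$, this yields

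$$p(t)\le C_1m^{12}\nu t=C_1t/m,\qquad t\in[0,1].$$

Put $\Gamma(Y)=\Gamma_0(Y)+C_1m^{-1}\mathbb EY$. Then $\Gamma(-\mathbb 1_E)\le0$ for every $E$. By sublinearity and continuity, $\Gamma(Y)\le0$ for all $Y\le0$. Hence $\Gamma$ is monotone. □

*Proof of Theorem* 2.2. Let $\Gamma_1=\Gamma/\max\{1,\Gamma(\mathbb 1)\}$. By Proposition 4.1(i) and Lemma 5.2,

$$|\Gamma_1(Y)-\varrho(Y)|\le C\,\omega(\ln m/m)\|Y\|_\infty.$$

The function $(Z,z)\mapsto z+\Gamma_1(Z-z)$ is sublinear and nondecreasing in $Z$. It is also nondecreasing in $z$, because $\Gamma_1(\mathbb 1)\le1$. With $P_Z$ denoting the law of $Z$, it follows that

$$\tilde\varrho(Z)=\int\big(z+\Gamma_1(Z-z)\big)\,P_Z(dz)$$

is sublinear and monotone. It is translation equivariant by its form. Since $\varrho(Z)=z+\varrho(Z-z)$, its error is at most $C\omega(\ln m/m)\operatorname{osc}Z$.

One further observation supplies $z$, and we symmetrize the resulting kernel. For some absolute constants $c_0$ and $m_0$ and all $m\ge m_0$, this kernel has at most $n(\ln m)^{c_0}$ arguments and Lipschitz constant at most $\exp(\kappa(\ln m)^{c_0})$. Lipschitz continuity extends coherence to $\mathscr L_1$.

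Given $N$ and $k$, put

$$L=(\ln N)^{c_0},\qquad m=\lfloor\sqrt{Nk}/L\rfloor,\qquad\kappa=m^2L/N.$$

If $m\ge m_0$ and $k\ge4L$, then $1\le\kappa\le\min\{m,k/L\}$ and $n=N/L$. The construction gives all the assertions, after adding unused arguments and symmetrizing.

Otherwise $k=O(L)$, and Lemma 2.1 already gives (2.4) for the mini-batch form, whose kernel is $1$-Lipschitz. To make that kernel semialgebraic, replace $\mathscr H$ by a finite subfamily that approximates every member within $1/N$ at the points $j/N$. □

## 6. Unbiased stochastic subgradients.

A Lipschitz semialgebraic function is semismooth [5], and in particular it has directional derivatives. For the kernel $\psi$ of Theorem 2.2 and a standard normal vector $X$ in $\mathbb R^N$, define the weights

$$\xi(z)=\mathbb E\big[X\,\psi'(z;X)\big].$$

**Proposition 6.1.** *We have $\|\xi(z)\|_1\le e^k$. Let $D^1,\dots,D^N$ be independent with law $P$, and let $\xi_j$ be the weights at $(Z(D^1),\dots,Z(D^N))$. Then, for all integrable $Z$ and $W$,*

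$$\tilde\varrho[W,P]\ge\tilde\varrho[Z,P]+\mathbb E\sum_{j=1}^N\xi_j\big(W(D^j)-Z(D^j)\big). \tag{6.1}$$

*Proof.* Let $\psi_\theta(z)=\mathbb E\psi(z+\theta X)$. Its gradient equals $\mathbb E[X(\psi(z+\theta X)-\psi(z))]/\theta$. This vector has $\ell_1$-norm at most $e^k$ and tends to $\xi(z)$ as $\theta\downarrow0$. The functional with kernel $\psi_\theta$ is $Z\mapsto\tilde\varrho(Z+\theta X_1)$, which is convex. Write its gradient inequality and pass to the limit by dominated convergence. □

The individual weights may be negative. However, (6.1) says that $\zeta(v)=\sum_j\mathbb E[\xi_j\mid D^j=v]$ is a subgradient of a monotone functional, so $\zeta\ge0$. Suppose that $Z=\ell(x,\cdot)$, where $\ell$ is convex in $x$ with bounded measurable subgradients $\ell'(x,\cdot)$. Then

$$\sum_{j=1}^N\xi_j\,\ell'(x,D^j) \tag{6.2}$$

has expectation $\int\zeta\,\ell'(x,\cdot)\,dP$, which is a subgradient of the convex function $x\mapsto\tilde\varrho[\ell(x,\cdot),P]$.

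We apply this to a conditional stochastic optimization problem [11] in which the data dictate the batch size. A random context determines a probability measure $\mathsf P$ on $\mathfrak D$. We are given $K$ independent contexts, with only $N$ conditionally independent observations from each, and we wish to solve

$$\min_{x\in\mathcal X}\ \mathbb E\,\varrho[\ell(x,\cdot),\mathsf P]. \tag{6.3}$$

We assume that $\mathcal X$ is a closed convex set of diameter at most $1$ in a Euclidean space of any dimension. The loss takes values in $[0,1]$, is convex in $x$, and has measurable subgradients of norm at most $1$.

**Corollary 6.2.** *Let $\varrho$ be coherent and law invariant, $N\ge3$, and $K\ge N^4$. One pass of the projected stochastic subgradient method gives a point whose expected optimality gap in* (6.3) *is at most*

$$C\,\omega\!\left(\frac{(\ln N)^C}{\sqrt{N\min\{N,\ln K\}}}\right).$$

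*Proof.* Take $k=\min\{N,\frac14\ln K\}$ and replace $\varrho$ by $\tilde\varrho$. The new problem is convex, and (6.2) is an unbiased stochastic subgradient of norm at most $e^k$. With stepsize $e^{-k}/\sqrt K$, the averaged iterate has expected gap at most $e^k/\sqrt K\le1/N$; see [21]. Returning to $\varrho$ adds at most twice the bound (2.4). □

## 7. Lower bounds.

The arguments in this section use only indicator losses. They follow the approximation and moment matching method of [17, 24, 25, 26]. Let $E_D(f)$ be the error of best uniform approximation of $f$ on $[0,1]$ by polynomials of degree $D$.

**Lemma 7.1.** (i) *If $f(t)=\sum_jc_j\binom Njt^j(1-t)^{N-j}$ with $|c_j|\le1$, then $E_D(f)\le2Ne^{-D^2/(2N)}$.*

(ii) *If $D^{-2}\le t\le1/2$, then $E_D(\,\cdot\wedge t)\ge c\sqrt t/D$.*

*Proof.* (i) Put $t=(1-\cos\theta)/2$. For complex $\theta$ we have $|t|+|1-t|=\cosh(\operatorname{Im}\theta)$, and hence $|f|\le e^{N(\operatorname{Im}\theta)^2/2}$. Shifting the contour bounds the Fourier coefficients of orders $\pm j$ by $e^{-j^2/(2N)}$. Discard those with $D<j\le N$.

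(ii) Write $t=(1-\cos\theta_0)/2$ with $\theta_0\in(0,\pi/2]$, so that $\sin\theta_0\ge\sqrt t$. It suffices to consider trigonometric approximation of $(\cos\theta-\cos\theta_0)_+$. Integration by parts shows that its $j$th cosine coefficient is

$$-\frac{2\sin\theta_0\cos j\theta_0}{\pi j^2}+O(j^{-3}).$$

Let $M=C_2D$ for a large integer $C_2$. Put $w_j=(1-|j-2M|/M)_+$, and let $\mathcal F_M$ be the Fejér kernel. The function

$$\sum_jw_j\cos j(\theta-\theta_0)=\cos(2M(\theta-\theta_0))\,\mathcal F_M(\theta-\theta_0)$$

has $\mathscr L_1$-norm at most $2\pi$ and is orthogonal to trigonometric polynomials of degree $D$. Moreover,

$$\sum_jw_j\cos^2j\theta_0\ge\frac M2-\frac1{2M\sin^2\theta_0}\ge\frac M4.$$

Integrating against this function bounds the approximation error from below by $c\sqrt t/M-C/M^2$. Since $M\sqrt t\ge C_2$, the assertion follows. □

**Theorem 7.2.** *Let $N$ exceed a suitable absolute constant, let $k\in[\ln N,\infty]$, and put $\delta=(N\min\{N,k\})^{-1/2}$. For a coherent and law invariant form $\varrho$, define*

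$$\operatorname{err}(\varrho)=\inf_\psi\ \sup_Z\ |\mathbb E\psi(Z_1,\dots,Z_N)-\varrho(Z)|.$$

*Here $Z$ ranges over indicators, and $\psi$ ranges over all real functions with $\mathbb E|\psi(Z_1,\dots,Z_N)|\le e^k$ for every such $Z$. Then*

(i) *$\operatorname{err}(\varrho)\ge E_D(g)-4N^{-5}$, where $D=\lceil4/\delta\rceil$;*

(ii) *$\operatorname{err}(\operatorname{AVaR}_\alpha)\ge c\,\delta/\sqrt\alpha$ for $\delta^2\le\alpha\le1/2$;*

(iii) *for every $\varrho$ there is a convex combination $\varrho'$ of the mean and an Average Value at Risk, depending on $\delta$, with modulus at most $2\omega$ and $\operatorname{err}(\varrho')\ge c\,\omega(\delta)$.*

*Proof.* On indicators of probability $t$, $\mathbb E\psi$ is a polynomial of degree at most $N$. Integrating the bound on $\mathbb E|\psi|$ over $t$ shows that its Bernstein coefficients are at most $(N+1)e^k$. If $k\ge N$, then $D\ge N$ and (i) is immediate. Otherwise Lemma 7.1(i) shows that the polynomial is within $2N(N+1)e^{-7k}\le4N^{-5}$ of one of degree $D$. This proves (i). Assertion (ii) follows from Lemma 7.1(ii), since $\delta\ge1/N$.

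For (iii), choose $t\in[\delta^2,1/2]$ with $\delta g(t)/\sqrt t\ge\omega(\delta)/3$, and let

$$\varrho'=(1-g(t))\,\mathbb E+g(t)\operatorname{AVaR}_t.$$

Its fundamental function satisfies $g_1(s)\le s+g(t)\min\{s/t,1\}\le2g(s)$. By Lemma 7.1(ii), $E_D(g_1)\ge c\,\omega(\delta)$. Now apply (i). □

The kernels of Theorem 2.2 satisfy the condition on $\psi$, and Theorem 7.2 does not assume coherence. In the sense of (ii) and (iii), coherence therefore costs at most logarithmic factors.

*Example* 7.3. For the mean-semideviation of order $p\ge2$ with coefficient $\varkappa\in(0,1]$, we have $g(t)=t+\varkappa(1-t)t^{1/p}$. By Bernstein's theorem [4], $E_D(t^\beta)$ is of order $D^{-2\beta}$ for noninteger $\beta>0$. For large $N$, assertion (i) gives a lower bound of order $\delta^{2/p}$. Thus (2.4) is nearly sharp for these forms as well.

**Corollary 7.4.** *Let $N$ be as in Theorem 7.2, let $K\ge N^4$, and let $\varrho'$ be the form in assertion* (iii) *for $k=\ln K$. Every method for problem* (6.3) *with the form $\varrho'$ has expected gap at least $c\,\omega\big((N\min\{N,\ln K\})^{-1/2}\big)$ on some one-dimensional instance.*

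*Proof.* By the Hahn–Banach theorem, there are probability measures $\mu_0,\mu_1$ on $[0,1]$ with equal moments up to order $D$ and $\int g_1\,d(\mu_1-\mu_0)=2E_D(g_1)$. Let $\mathsf P$ be a Bernoulli law whose parameter is drawn from $\mu_0$ or from $\mu_1$. If $k\ge N$, the two laws of a batch coincide. Otherwise, by Lemma 7.1(i), their total variation distance is at most $2NK^{-8}$. In both cases the laws of all the data are at distance at most $1/2$.

Take $\mathcal X=[0,1]$ and $\ell(x,v)=xv+(1-x)a$, where $a=\frac12\int g_1\,d(\mu_0+\mu_1)$. The gaps of a point $x$ in the two instances are $(1-x)E_D(g_1)$ and $xE_D(g_1)$. For any method, their expectations sum to at least $E_D(g_1)/2$. □

Finally, the improvement cannot be obtained by mini-batching a different base form.

**Proposition 7.5.** *The mini-batch form of size $N$ of any coherent and law invariant form differs from $\operatorname{AVaR}_{1/2}$ by at least $cN^{-1/2}$ on some indicator.*

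*Proof.* Let $g$ be the fundamental function of the base form, and let $b_j(t)$ be the binomial probabilities. On indicators, the mini-batch form equals $f(t)=\sum_jg(j/N)b_j(t)$. The monotonicity of $g(s)$ and of $g(s)/s$ gives $|g(s)-g(t)|\le|s-t|/t$. Also,

$$f''(t)=\sum_j\big(g(j/N)-g(t)\big)b_j''(t),\qquad\sum_j\frac{b_j''(t)^2}{b_j(t)}=\frac{2N(N-1)}{t^2(1-t)^2}.$$

By the Cauchy–Schwarz inequality, $|f''|\le C\sqrt N$ on $[1/4,3/4]$. The second difference of $\min\{2t,1\}$ at $1/2$ with step $u\le1/4$ is $-2u$. The uniform error $\epsilon$ thus satisfies $2u\le4\epsilon+C\sqrt Nu^2$. Take $u=cN^{-1/2}$ with $c$ small. □

## 8. Conclusions.

Every coherent and law invariant risk form has a coherent approximation with unbiased values and subgradients from $N$ observations, whose error bound on bounded losses is that of a mini-batch of size nearly $N^2$. Intermediate accuracies are attained with smaller estimators. For $k\ge\ln N$, the trade-off is optimal up to logarithms over classes of forms with comparable moduli.

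The lower bounds also clarify the position of the original mini-batch forms. Over such classes, they are optimal up to a logarithmic factor among estimators of polynomial magnitude in $N$. A gain by a power of $N$ requires estimators that are exponentially large in a power of $N$. We do not know whether the logarithmic factors in (2.4) can be removed.
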